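# Phase Transitions in the Regret of Age of Information Bandits with Exponential Penalties under Drifting Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study channel scheduling when the cost of staleness grows like $e^{\theta h}$ in the Age of Information (AoI) $h$, as the estimation error of an unstable plant does. The unknown service rates stay in a known monotone set and have total variation at most $V=\Theta(T^\alpha)$ over $T$ slots, where $0<\alpha<1$. We fix the number of channels and the number of decoupled sources, give the sources a common penalty, and take $\theta$ below the stability limit of an oracle. We determine the exponent of the minimax regret for every such $\theta$ except two thresholds. Below the first threshold, the regret is $\tilde\Theta(T(V/T)^{\min\{1/3,\gamma\}})$ for an explicit $\gamma$ that can be less than $1/3$. Between the thresholds, it is $e^{(\kappa+o(1))V}$, where $\kappa>0$ is given by a variational formula. Above the second, it is exponential in $T$. If the rates move by at most $(\ln T)^{-7}$ per slot, the classical order $V^{1/3}T^{2/3}$ holds up to the second threshold. Finally, suppose that $V$ is unknown, $\theta$ is below the first threshold, $\gamma\le1/3$, and the deepest fade can affect one channel alone. Then one policy attains the optimal exponent for all $\alpha$ if and only if a channel can fade to rate zero.

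**Index Terms**—Age of Information, remote estimation, multi-armed bandits, variation budget, minimax regret.

## I. INTRODUCTION

Vehicles and robots exchange status updates in order to estimate and control physical processes. AoI, the time since the freshest delivered update was generated, determines how accurate such estimates are. For an unstable linear plant, the estimation error grows exponentially with the age. Rare long outages can then account for most of the expected cost.

Scheduling with known channel statistics has been studied extensively. Policies for the average age of several sources were analyzed in [3]. The existence of a critical delivery probability, below which the expected estimation error diverges, was shown in [4]. Control costs were expressed as age penalties in [5].

When the service rates are unknown, channel selection is a bandit problem. AoI regret was introduced for stationary channels in [6]. Bandit algorithms that keep a remote estimator stable, again over stationary channels, were developed in [7]. Abruptly switching channels were considered for linear age in [8].

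Wang, Zhang, Cheng, and Zhao [1] brought the variation budget of [9] to AoI bandits and identified the order $V^{1/3}T^{2/3}$. Their extended paper [2] shows that, for linear age and service rates bounded away from zero, AoI regret and ordinary bandit regret agree up to a logarithmic factor. In that setting, any good bandit algorithm is a good freshness scheduler.

We ask whether this remains true for the penalties that arise in control. During an outage, the scheduler cannot tell whether its preferred channel is unlucky or has faded. Staying on that channel risks an exponentially large cost, while leaving it wastes the best channel just when a delivery is most valuable. For single-source and decoupled multi-source systems under Assumptions 1 and 2 below, our contributions are the following.

- We determine the minimax regret exponent in three regimes: polynomial in $T$, exponential in $V$, and exponential in $T$ (Theorems 1–4). The oracle has bounded average cost in all three. The two boundaries between them are not covered.
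- In the polynomial regime, we turn any near-optimal drifting bandit algorithm into a scheduler that is optimal up to logarithmic factors. Without such a modification, the REXP3 scheduler of [1] can have super-polynomial regret in this regime.
- We show that a variation budget is not equivalent to gradual drift. A speed limit of $(\ln T)^{-7}$ per slot restores the order $V^{1/3}T^{2/3}$ in the first two regimes (Theorem 5).
- We give a policy that does not know $V$ and is optimal up to logarithmic factors throughout the polynomial regime when a channel can fade to zero. We also give conditions under which partial fades make such adaptation impossible (Theorem 6). For ordinary bandit regret, adaptation is always possible [10], [11].

Several ideas come from earlier work. Our two thresholds parallel the distinction between arbitrarily varying and compound channels [12]. Hiding a short change from the learner follows [13], and the balance between delay and false alarms is that of change detection [14]. The impossibility proof uses the second-moment method for sparse mixtures, as in [15].

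Section II gives the model. Sections III and IV treat the polynomial and exponential regimes. Section V considers gradual drift and unknown budgets. Section VI gives an example, and Section VII concludes.

## II. SYSTEM MODEL

### A. Source Model

There are $M\ge1$ sources and $K\ge2$ channels. In each slot, the scheduler selects a source and a channel, transmits a fresh packet, and observes whether it is delivered. Delivery depends only on the channel, as in the decoupled model of [1].

Let $h_m(t)$ be the age of source $m$ at the end of slot $t$, with $h_m(0)=1$. It returns to $1$ after a delivery from $m$ and otherwise increases by one. Age $h$ costs $f(h)$.

**Assumption 1.** (Penalty). There are constants $\theta,d\ge0$ and $c_1,c_2>0$ such that the increments $w_j=f(j+1)-f(j)$ satisfy
$$c_1e^{\theta j}\le w_j\le c_2j^de^{\theta j},\qquad j\ge1 .$$

Linear age has $\theta=0$. Consider instead a plant $z_{t+1}=Az_t+\xi_t$ with white noise of covariance $\Sigma\succ0$ and spectral radius $\rho(A)\ge1$. Its mean squared error at age $h$ is $\sum_{j=0}^{h-1}\operatorname{tr}(A^j\Sigma (A^j)^\top)$. This satisfies Assumption 1 with $\theta=2\ln\rho(A)$.

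### B. Drifting Channel Model

Channel $k$ has service rate $\mu_k(t)$ in slot $t$. The rates are fixed in advance and unknown to the scheduler. Following [6], we take independent uniform variables $U_t$ on $[0,1]$ and let channel $k$ succeed when $U_t\le\mu_k(t)$. For an interval $J$ of slots, write
$$\operatorname{Var}(J)=\sum_{t,\,t+1\in J}\|\mu(t+1)-\mu(t)\|_\infty .$$

**Assumption 2.** (Drift). We have $\operatorname{Var}([1,T])\le V$, where $V=\Theta(T^\alpha)$ and $0<\alpha<1$. Every $\mu(t)$ belongs to a known compact set $\mathcal U\subseteq[0,\bar p]^K$, with $\bar p<1$. The set is monotone: increasing coordinates within $[0,\bar p]$ preserves membership. The numbers
$$p=\min_{\mu\in\mathcal U}\max_k\mu_k,\qquad q=\min_{\mu\in\mathcal U}\min_k\mu_k$$
satisfy $p<\bar p$.

Thus some channel always has rate at least $p$, and $q$ is the deepest possible fade. Monotonicity gives $[p,\bar p]^K\subseteq\mathcal U$. We number the channels so that some $\mu^-\in\mathcal U$ has $\mu_1^-=q$.

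A common floor on all rates, as in [1], [2], corresponds to $\mathcal U=[p,\bar p]^K$. Other choices describe a reliable backup channel, or a limit on the number of simultaneously blocked channels.

### C. Performance Metrics

The regret $R^\pi$ is the expected value of $\sum_{t\le T}\sum_m f(h_m(t))$ under policy $\pi$, minus its minimum over policies that know all the rates. We regard a policy as a deterministic function of a random seed and past outcomes. Given these, its *outage path* is the sequence of channels it would use if all further transmissions failed.

Let $\ell(x)=-\ln(1-x)$. We assume throughout that $\theta<\ell(p)$. Let $N_I$ be the policy's number of successes in an interval $I$, and let $N_I^*$ be the number obtained by always using the best channel. Put
$$g_I=(M-N_I)^+-(M-N_I^*)^+ .$$

**Lemma 1.** *Every policy satisfies*
$$R^\pi\ge\sum_{I\subseteq[1,T]}w_{|I|}\,\mathbb E g_I, \tag{1}$$
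*where the sum is over intervals. Equality holds if the policy always serves a source of maximum age. Moreover, $g_I\ge\mathbb I\{N_I=0\}-\mathbb I\{N_I^*=0\}\ge0$. For every interval $I$,*
$$R^\pi\ge c_1\big(e^{\theta|I|}\,\mathbb P(N_I=0)-1\big). \tag{2}$$

*Proof.* For $j\le t$, we have $h_m(t)>j$ exactly when source $m$ has no delivery in $[t-j+1,t]$. Hence the total cost is
$$MTf(1)+\sum_I w_{|I|}\,\#\{\text{sources with no delivery in }I\}.$$
This count is at least $(M-N_I)^+$. Max Age attains that value, because it does not return to a delivered source before delivering all the others. Since $N_I\le N_I^*$, the oracle combines Max Age with the best channel, as in [2]. This proves (1) and the bound on $g_I$. For (2), keep one term of (1) and use $\mathbb P(N_I^*=0)\le e^{-\ell(p)|I|}\le e^{-\theta|I|}$. □

Call an interval *lean* if it contains fewer than $M$ successes. Only lean intervals contribute to (1), and $g_I\le M$.

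We use the following estimate repeatedly. Consider independent trials indexed by $J$, with failure probabilities $e^{-y_t}$, where $0\le y_t\le\ell(\bar p)$. Discard a fixed set of at most $b$ trials. A union bound over the successful positions shows that fewer than $M$ of the remaining trials succeed with probability at most
$$(|J|+1)^{M-1}\exp\Big(-\sum_{t\in J}y_t+(b+M)\ell(\bar p)\Big). \tag{3}$$
In particular, the oracle's cost is $O(T)$.

### D. Problem Formulation

Let $R^*=\inf_\pi\sup_\mu R^\pi$, where the supremum is over the sequences allowed by Assumption 2. The scheduler knows $T$, $\mathcal U$ and $f$, and it knows $V$ unless stated otherwise. We fix $K,M,\mathcal U,f,\alpha$ and let $T\to\infty$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ and $\lesssim$ hide constants and powers of $\ln T$ that depend on these fixed quantities.

With $x$ ranging over probability vectors on the channels, define
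$$\theta_{\rm w}=\ell(q),\qquad \theta_{\rm o}=\ell(p),$$
$$\theta_{\rm r}=\max_x\min_{\mu\in\mathcal U}\ell\Big(\sum_kx_k\mu_k\Big),\qquad
\theta_{\rm c}=\max_x\min_{\mu\in\mathcal U}\sum_kx_k\ell(\mu_k).$$
These are the outage exponents of the worst channel, the oracle, random hopping, and cyclic hopping over constant rates. Since $\ell$ is increasing and convex, $\theta_{\rm w}\le\theta_{\rm r}\le\theta_{\rm c}\le\theta_{\rm o}$. Also define
$$\lambda_0=\theta_{\rm o}-\min\{\theta,\theta_{\rm w}\},\qquad \gamma=\frac{\theta_{\rm o}-\theta}{\lambda_0}\in(0,1].$$
Note that $(\theta-\theta_{\rm w})^+=(1-\gamma)\lambda_0$.

Theorems 1–4 establish the following table, where $\kappa$ is defined in (9).

| Penalty exponent | Minimax regret $R^*$ |
|---|---|
| $0\le\theta<\theta_{\rm r}$ | $\tilde\Theta\big(V^{1/3}T^{2/3}+V^\gamma T^{1-\gamma}\big)$ |
| $\theta_{\rm r}<\theta<\theta_{\rm c}$ | $\exp\big((\kappa+o(1))V\big)$, with $0<\kappa<\infty$ |
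| $\theta_{\rm c}<\theta<\theta_{\rm o}$ | $\exp\big((\theta-\theta_{\rm c}+o(1))T\big)$ |

In the first row, the second term is polynomially larger exactly when $\theta>(2\theta_{\rm o}+\theta_{\rm w})/3$.

## III. CHANNEL SCHEDULING IN THE POLYNOMIAL REGIME

We first prove a lower bound and then give an algorithm that matches it when $\theta<\theta_{\rm r}$.

### A. Lower Bound for AoI Regret

**Theorem 1.** *Under Assumptions 1 and 2 with $\theta<\theta_{\rm o}$,*
$$R^*=\tilde\Omega\big(V^{1/3}T^{2/3}+V^\gamma T^{1-\gamma}\big).$$
*The first term remains a lower bound if the rates change by at most $V/T$ per slot.*

*Proof.* For the first term, we use a gradual version of the block construction in [9]. Divide time into blocks of length $n=2\lceil(T/V)^{2/3}\rceil$. In each block, a fair coin selects channel 1 or 2. In slot $i$ of the block, that channel has rate $p+\eta\min\{i,n-i\}$ and all others have rate $p$. Here $\eta=cn^{-3/2}\le V/T$ for a small constant $c$.

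Given the past, the Kullback–Leibler divergence between the two possibilities over a block is at most $c^2/(p(1-\bar p))$. For small $c$, their total variation distance is at most $1/2$. The policy therefore misses the raised channel with probability at least $1/4$ in each slot. The intervals of length one in (1) give regret at least
$$w_1\lfloor T/n\rfloor\,\eta n^2/16=\Omega(V^{1/3}T^{2/3}).$$

For the second term, we may assume $\theta>\theta_{\rm w}$, since otherwise $\gamma=1$ and the first term is larger. Take $L=\Theta(\ln T)$ and divide time into $n=\lfloor T/L\rfloor$ cells of length $L$. Let
$$\mu^+=(p^+,p,\dots,p),\qquad 1-p^+=(1-p)e^{-1/L}.$$
This vector is in $\mathcal U$ for large $T$. Put $b=\lfloor V/2\rfloor$ and mark each cell independently with probability $\varepsilon=b/(8n)=o(1)$. Use $\mu^-$ in the first $b$ marked cells and $\mu^+$ in all other slots. The variation is at most $V$.

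Let $E_i$ be the event that fewer than $b$ cells before cell $i$ are marked. Markov's inequality gives $\mathbb P(E_i)\ge7/8$. Let $S_i$ be the event that the outage path from the start of cell $i$ stays on channel 1 throughout that cell. Both events are determined before cell $i$, whose mark is independent of the past.

Apply Lemma 1 to the cell. On $E_i\cap S_i$, if the cell is marked, the conditional mean of $g_I$ is at least
$$e^{-\theta_{\rm w}L}-e^{-\theta_{\rm o}L}\ge\tfrac12e^{-\theta_{\rm w}L}.$$
On $S_i^c$, if the cell is unmarked, the conditional mean is at least
$$(1-p^+)^L(e^{1/L}-1)\ge e^{-\theta_{\rm o}L}/(eL).$$
Hence the regret, averaged over the marks, is at least
$$c_1\sum_{i=1}^n\Big[\frac\varepsilon2\,e^{(\theta-\theta_{\rm w})L}\,\mathbb P(E_i\cap S_i)+\frac{1-\varepsilon}{eL}\,e^{-(\theta_{\rm o}-\theta)L}\,\mathbb P(S_i^c)\Big]. \tag{4}$$
The two probabilities sum to at least $7/8$. For $L=\lceil\ln(T/V)/\lambda_0\rceil$, each of their coefficients is $\tilde\Omega(V^\gamma T^{1-\gamma}/n)$. □

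### B. Guarded Tracking Algorithm and AoI Regret Upper Bound

Small bandit regret alone does not control the penalty.

**Proposition 1.** *Under Assumptions 1 and 2 with $\theta_{\rm w}<\theta<\theta_{\rm o}$, REXP3 with the parameters of [1] has worst-case regret $\exp(\Omega((T/V)^{2/3}))$.*

*Proof.* Its batch length is $\Delta=\Theta((T/V)^{2/3})$ and its exploration parameter is $\Theta(\Delta^{-1/2})$. Use the rates $(p,\dots,p)$ for $s=\lceil\Delta^{3/4}\rceil$ slots and $\mu^-$ afterwards.

With probability at least $(p/K)^s$, the first $s$ slots all succeed on channel 1. Each success multiplies that channel's weight by $\exp(\Omega(\Delta^{-1/2}))$, so its selection probability becomes $1-o(1)$. Failures leave the weights unchanged. Thus $\mathbb P(N_{[s+1,\Delta]}=0)\ge e^{-(\theta_{\rm w}+o(1))\Delta}$, and (2) applies. □

Our scheduler uses the following known result [10], [11]. For fixed $K$, there is a bandit algorithm $\mathcal B$ that is given only its horizon $n$. On every fixed sequence of Bernoulli means with variation at most $V$, its expected regret against the best channel of each round is $\tilde O(V^{1/3}n^{2/3}+\sqrt n)$. When $V$ is known, REXP3 can be used instead [9].

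Set $D=\lceil\ln T\rceil$ and $W=D^4$. We use the following terms.

- A *probe* is a slot whose index is a multiple of $D$. Algorithm $\mathcal B$ chooses the channel in probes and sees no other slots.
- The *leader* $\hat k_t$ is the channel used most often in the last $W$ probes before $t$, with ties broken by index.
- Slot $t$ is *cleared* if the leader's success fraction in those probes is at least $p-1/D$. Until $W$ probes have occurred, the leader is channel 1 and slots are not cleared.
- Every slot, including a probe, is in either *tracking* or *hopping* mode. A *strike* is a lean interval of tracking slots.

---

**Algorithm 1** Guarded Tracking

**Input:** a hopping rule, an integer $B$, and quotas $Q_1,Q_2,\dots$

**Output:** a source and a channel in each slot

Set all counters $C_j=0$. Slot 1 is hopping. For $t=1,\dots,T$:

1. Serve a source of maximum age. In a probe, use the channel chosen by $\mathcal B$. Otherwise use $\hat k_t$ if tracking, and the hopping rule if hopping.
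2. For each $j$ such that the last $j$ slots form a strike, increase $C_j$ by one. This strike raises an *alarm* if now $C_j>Q_j$.
3. Slot $t+1$ is tracking if it is cleared and one of the following holds. Otherwise it is hopping.
   - Slot $t$ is tracking and no alarm was raised in it.
   - The last $B$ slots are all hopping and contain at least $M$ successes.

---

*Random hopping* draws channels independently from a vector $x$ that attains $\theta_{\rm r}$. *Patience $L$* means $Q_j=\infty$ for $j<L$ and $Q_j=0$ for $j\ge L$.

**Theorem 2.** *Under Assumptions 1 and 2 with $\theta<\theta_{\rm r}$, run Algorithm 1 with random hopping, a sufficiently large constant $B$, and patience $L=\lceil\ln(T/V)/\lambda_0\rceil$. Its regret is*
$$\tilde O\big(V^{1/3}T^{2/3}+V^\gamma T^{1-\gamma}\big).$$

The proof uses two lemmas, which are needed again in Section V. Call a quantity *negligible* if it is $O(T^{-c})$ for every constant $c$. Call slot $t$ *misled* if it is cleared but $\mu_{\hat k_t}(t)<p-2/D$. Let $N_{\rm mis}$ count the misled slots, and let $\hat\Delta_t=\max_k\mu_k(t)-\mu_{\hat k_t}(t)$.

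**Lemma 2.** *Both $\mathbb E\sum_t\hat\Delta_t$ and the expected number of uncleared slots are $\tilde O(V^{1/3}T^{2/3})$. Except with negligible probability, $N_{\rm mis}\le2D^6V$. If the rates change by at most $(\ln T)^{-7}$ per slot, then $N_{\rm mis}=0$ except with negligible probability.*

*Proof.* The first $WD$ slots contribute only $\tilde O(1)$, so consider $t>WD$. Let $r_t$ be the sum, over the last $W$ probes, of the gap between the best rate and the selected rate. Let $v_t=\operatorname{Var}([t-WD,t])$. The rates at the probes form a fixed sequence with variation at most $V$. Therefore
$$\mathbb E\sum_tr_t\lesssim V^{1/3}T^{2/3},\qquad \sum_tv_t\le D^5V .$$
The leader was used in at least $W/K$ of these probes, so its average gap there is at most $Kr_t/W$. It follows that $\hat\Delta_t\le Kr_t/W+2v_t$, which proves the first bound.

Fix a channel and $W$ consecutive probes. Sum the outcome minus the rate over those probes that use this channel. By Azuma's inequality, the sum exceeds $W/(2KD)$ in absolute value with probability at most $2e^{-D^2/(8K^2)}$. Outside a negligible event, every leader's success fraction is therefore within $1/(2D)$ of its average rate in its probes.

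Outside that event, an uncleared slot has $Kr_t/W>1/(2D)$, because the best rate is always at least $p$. A misled slot has $v_t>1/(2D)$. The bounds on the two counts follow. Under the speed limit, $v_t\le D^5(\ln T)^{-7}\le1/(2D)$ for large $T$. □

Let $\mathcal G$ be generated by the seed of $\mathcal B$ and the variables $U_t$ of all probes. It determines the leaders and the cleared and misled slots. It is independent of the hopping draws and of the other $U_t$.

The next two bounds are conditional on $\mathcal G$ and on the history before an interval $J$. If $|J|=O(\ln T)$, apply (3) to the leader's trials and discard the $O(1)$ probes. In a cleared slot that is not misled, $y_t\ge\theta_{\rm o}-O(1/D)$. Hence
$$\mathbb P(J\text{ is a strike})\le O(D^{M-1})\cdot\begin{cases}e^{-\theta_{\rm o}|J|}&\text{if $J$ has no misled slot,}\\ e^{-\theta_{\rm w}|J|}&\text{in all cases.}\end{cases} \tag{5}$$
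We call the hopping rule *safe* if there are constants $\theta'>\theta$ and $c_3\ge1$ such that, for large $T$ and every $J$,
$$\mathbb P(J\text{ is lean and entirely hopping})\le c_3e^{-\theta'|J|}. \tag{6}$$
For a safe rule, we choose $B$ so that $c_3e^{-\theta'B}\le1/2$.

**Lemma 3.** *Suppose that the hopping rule is safe and that $Q_j<1$ for some $j=O(\ln T)$. Let $L=O(\ln T)$ be a positive integer such that, except with negligible probability, no strike shorter than $L$ raises an alarm. Then*
$$R^\pi\lesssim V^{1/3}T^{2/3}+\mathbb E[N_{\rm mis}]\,e^{(\theta-\theta_{\rm w})^+L}+Te^{-(\theta_{\rm o}-\theta)L}+\sum_{j\ge L}e^{\theta j}Q_j. \tag{7}$$

*Proof.* We bound the sum in (1), which equals the regret.

*Structure of lean intervals.* The first $j$ slots of a strike of length $j+1$ form a strike that raised no alarm. Distinct strikes have distinct such prefixes. The final counters therefore satisfy
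$$C_{j+1}\le Q_j. \tag{8}$$
In particular, all strikes have length at most some $L_{\max}=O(\ln T)$.

Let $I$ be lean. After its first $B$ slots, the mode cannot change from hopping to tracking, since that would require $M$ successes inside $I$. Thus $I$ consists of its first $\min\{B,|I|\}$ slots, then a strike $I_1$, and then a lean hopping interval $I_2$. Either of $I_1,I_2$ may be empty.

*Long intervals.* Let $H=c\ln T$ for a large constant $c$. If $I$ is lean and $|I|>H$, its last $|I|-B-L_{\max}$ slots are lean and hopping. By (6), all such intervals together contribute at most
$$TM\sum_{j>H}c_2c_3\,j^de^{\theta j-\theta'(j-B-L_{\max})}=O(1).$$

*Short intervals.* The intervals with $|I|\le H$ have total weight polynomial in $T$, so we may ignore negligible events. We ignore alarms raised by strikes shorter than $L$.

We also ignore the event that some $D^2$ consecutive slots are all cleared and hopping. That event requires $\lfloor(D^2-1)/B\rfloor$ successive lean hopping blocks of length $B$. By (6), its probability is at most $T\,2^{-\lfloor(D^2-1)/B\rfloor}$.

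Let $I^+$ consist of $I$ and the preceding $D^2+L$ slots, truncated at slot 1. Every short lean interval falls into at least one of four cases.

- (A) $I$ is entirely tracking and has no misled slot.
- (B) $I^+$ contains a strike $J$ that precedes all slots of $I_2$ and has $|J|\ge\max\{L,|I_1|\}$.
- (C) $|I_1|<L$, and $I$ has a misled slot.
- (D) $I$ has no misled slot, and $I^+$ has an uncleared slot.

To see this, note first that (B) holds with $J=I_1$ if $|I_1|\ge L$. Suppose instead that $|I_1|<L$ and that (A), (C) and (D) fail. Then $I$ has a hopping slot and all of $I^+$ is cleared. In particular, $I^+$ does not contain slot 1. The hopping run through that slot began fewer than $D^2$ slots earlier, and an alarm must have started it. The last $L$ slots of the strike that raised this alarm give (B).

In case (A), $g_I$ is at most the number of slots $s\in I$ in which the oracle succeeds and the policy fails. If $s$ is not a probe, the oracle succeeds while the leader fails with conditional probability $\hat\Delta_s$ given $\mathcal G$. If $s$ is a probe, the corresponding event is determined by $\mathcal G$, and the expected number of such probes is the regret of $\mathcal B$. Independently of $U_s$, the leader's other non-probe trials in $I$ have fewer than $M$ successes with conditional probability $\lesssim e^{-\theta_{\rm o}|I|}$, by (3). We have $w_{|I|}e^{-\theta_{\rm o}|I|}=O(1)$, and each slot lies in at most $H^2$ short intervals. By Lemma 2, case (A) contributes $\tilde O(V^{1/3}T^{2/3})$.

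In case (B), $w_{|I|}\lesssim e^{\theta(|J|+|I_2|)}$. For each $J$ there are $\tilde O(1)$ choices of $(I,I_2)$. Conditional on the history before $I_2$, inequality (6) cancels the factor $e^{\theta|I_2|}$. This case therefore contributes
$$\lesssim\sum_{j\ge L}e^{\theta j}\,\mathbb EC_j .$$
For $j=L$, inequality (5) gives $\mathbb EC_L\lesssim Te^{-\theta_{\rm o}L}+\mathbb E[N_{\rm mis}]e^{-\theta_{\rm w}L}$. For $j>L$, use (8). The resulting terms are all bounded by those in (7).

For the last two cases, condition on $\mathcal G$, fix the split of $I$, and multiply (5) and (6). In case (C), weight times probability is $\lesssim e^{(\theta-\theta_{\rm w})^+L}$, and there are $\tilde O(N_{\rm mis})$ intervals and splits. In case (D), weight times probability is $\tilde O(1)$, and there are $\tilde O(1)$ intervals and splits per uncleared slot. Lemma 2 completes the proof. □

*Proof of Theorem 2.* A random hopping trial has $y_t\ge\theta_{\rm r}$, however the rates move. Apply (3), discarding the at most $|J|/D+1$ probes. This gives (6) for any fixed $\theta'\in(\theta,\theta_{\rm r})$.

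With patience $L$, no shorter strike raises an alarm, and the last sum in (7) vanishes. Lemma 2 gives $\mathbb EN_{\rm mis}\lesssim V$. By the choice of $L$, both $Ve^{(1-\gamma)\lambda_0L}$ and $Te^{-\gamma\lambda_0L}$ are $O(V^\gamma T^{1-\gamma})$. □

## IV. CHANNEL SCHEDULING IN THE EXPONENTIAL REGIMES

When $\theta>\theta_{\rm r}$, random hopping no longer controls long outages. A cyclic schedule can do better on constant channels because it spreads its attempts evenly. However, it is predictable, and moving rates can exploit this.

**Lemma 4.** *For every $\theta'\in(0,\theta_{\rm c})$, there are a channel sequence $(a_t)$ with some period $n_0$ and a constant $c_0$ such that every interval $J$ and every rate sequence in $\mathcal U$ satisfy*
$$\sum_{t\in J}\ell(\mu_{a_t}(t))\ge\theta'n_0\lfloor|J|/n_0\rfloor-c_0\operatorname{Var}(J).$$

*Proof.* Choose a rational probability vector $x$ with $\sum_kx_k\ell(\mu_k)\ge\theta'$ on $\mathcal U$, and use these frequencies in each period. In any $n_0$ consecutive slots, compare the rates with those of the first slot. Since $\ell$ is $1/(1-\bar p)$-Lipschitz on $[0,\bar p]$, we can take $c_0=n_0/(1-\bar p)$. □

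To measure the effect of variation, we give it a price $\lambda\ge0$. Define
$$\Phi_n(\lambda)=\min_\sigma\ \max_{\mu\in\mathcal U^n}\ e^{-\lambda\operatorname{Var}([1,n])}\ \mathbb E_{a\sim\sigma}\prod_{t=1}^n\big(1-\mu_{a_t}(t)\big),$$
where $\sigma$ ranges over distributions on channel sequences of length $n$. For $\theta_{\rm r}<\theta<\theta_{\rm c}$, let
$$\kappa=\inf\{\lambda\ge0:\ \Phi_n(\lambda)<e^{-\theta n}\text{ for some }n\ge1\}. \tag{9}$$

We use the minimax theorem for games in which the scheduler has finitely many pure choices and the opponent has a compact set of payoff vectors. The opponent then has an optimal mixed strategy with finite support.

### A. Lower Bounds for AoI Regret

**Theorem 3.** *Under Assumptions 1 and 2, the following hold.*

*(a) If $\theta_{\rm r}<\theta<\theta_{\rm c}$, then $\theta-\theta_{\rm r}\le\kappa<\infty$ and $\ln R^*\ge(\kappa-o(1))V$.*

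*(b) If $\theta_{\rm c}<\theta<\theta_{\rm o}$, then every policy has regret at least $c_1(e^{(\theta-\theta_{\rm c})T}-1)$ on some constant rate vector.*

*Proof.* (a) Fix $\theta'\in(\theta,\theta_{\rm c})$ and take $n_0,c_0$ from Lemma 4. Then $\Phi_{n_0}(c_0)\le e^{-\theta'n_0}$, so $\kappa\le c_0$.

The minimax theorem gives a distribution on $\mathcal U$ under which $\mathbb E(1-\mu_k)\ge e^{-\theta_{\rm r}}$ for every $k$. Drawing each slot independently from it shows that $\Phi_n(\lambda)\ge e^{-(\lambda+\theta_{\rm r})n}$. Thus $\kappa\ge\theta-\theta_{\rm r}$.

Now fix $0<\lambda<\kappa$. We claim that some $n\ge1$ satisfies
$$\Phi_n(\lambda)\ge e^{\lambda-\theta n}. \tag{10}$$
Suppose otherwise, and consider $m$ frames of length $n_0$. Select each frame independently with probability $\varepsilon$, and use the cyclic sequence in the selected frames. On the remaining $n'$ slots, use a distribution that attains $\Phi_{n'}(\lambda)$.

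Let $v$ be the total variation of the rates over the $m$ frames. Restricting the rates to a subset of slots cannot increase it. Hence the $n'$ remaining slots all fail with probability at most $e^{\lambda-\theta n'+\lambda v}$.

If frame $i$ has variation $v_i\le n_0$, the cyclic sequence fails throughout that frame with probability at most
$$e^{-\theta'n_0+c_0v_i}\le e^{-\theta n_0}(1-c+c'v_i),$$
where $c=1-e^{-(\theta'-\theta)n_0}>0$ and $c'=c_0e^{c_0n_0}$. Averaging over the selected frames, all $mn_0$ slots fail with probability at most
$$e^{\lambda-\theta mn_0+\lambda v}\prod_{i=1}^m(1-\varepsilon c+\varepsilon c'v_i)\le e^{\lambda-\varepsilon cm}\;e^{-\theta mn_0+(\lambda+\varepsilon c')v}.$$
Choose $\varepsilon\in(0,1)$ with $\lambda+\varepsilon c'<\kappa$, and then $m>\lambda/(\varepsilon c)$. This contradicts (9) and proves (10).

Fix an $n$ satisfying (10). By the minimax theorem, there is a distribution $\nu$ on $\mathcal U^n$ such that every channel sequence $a$ satisfies
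$$\mathbb E_\nu\Big[e^{\theta n-\lambda(1+\operatorname{Var}([1,n]))}\prod_{t=1}^n(1-\mu_{a_t}(t))\Big]\ge1. \tag{11}$$
Draw successive blocks of $n$ rate vectors independently from $\nu$. Charge block $i$ an amount $s_i\in[1,n]$ equal to one plus its internal variation. The extra unit pays for the jump between blocks.

Let $\tau$ be the first index at which the total charge exceeds $V-n$, and freeze the rates after block $\tau$. The variation is at most $V$. Also $\tau\le V$, so $n\tau\le T$ for large $T$.

Fix the policy's seed, and let $a$ be its outage path from slot 1. By (11),
$$Z_j=e^{\theta nj-\lambda(s_1+\dots+s_j)}\prod_{t\le nj}(1-\mu_{a_t}(t))$$
is a submartingale up to the bounded stopping time $\tau$, with $Z_0=1$. Hence $\mathbb EZ_\tau\ge1$, and
$$\mathbb E\Big[e^{\theta n\tau}\prod_{t\le n\tau}(1-\mu_{a_t}(t))\Big]\ge e^{\lambda(V-n)}.$$
Average over the seed, and apply (2) with $I=[1,n\tau]$ in each environment. We obtain $R^*\ge c_1(e^{\lambda(V-n)}-1)$. Since $\lambda<\kappa$ was arbitrary, (a) follows.

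(b) The minimax theorem gives a distribution on $\mathcal U$ with $\mathbb E\,\ell(\mu_k)\le\theta_{\rm c}$ for every $k$. Draw one vector from it and keep the rates constant. For every outage path $a$, Jensen's inequality gives
$$\mathbb E\exp\Big(-\sum_{t\le T}\ell(\mu_{a_t})\Big)\ge e^{-\theta_{\rm c}T}.$$
Apply (2) with $I=[1,T]$. □

### B. Hopping Schedules and AoI Regret Upper Bounds

**Theorem 4.** *Under Assumptions 1 and 2, we have $\ln R^*\le(\kappa+o(1))V$ if $\theta_{\rm r}<\theta<\theta_{\rm c}$, and $\ln R^*\le(\theta-\theta_{\rm c}+o(1))T$ if $\theta_{\rm c}<\theta<\theta_{\rm o}$.*

*Proof.* Use Max Age for the sources. In the first case, fix $\lambda>\kappa$. Since $\Phi_n$ is non-increasing, there are $n$ and $\theta'>\theta$ with $\Phi_n(\lambda)\le e^{-\theta'n}$. Draw the channels of successive blocks of length $n$ independently from the minimizing distribution.

A lean interval $I$ contains at least $|I|/n-2$ complete blocks. All but at most $M-1$ of them fail entirely. Therefore
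$$\mathbb P(I\text{ is lean})\le(|I|+1)^{M-1}e^{-\theta'(|I|-(M+1)n)+\lambda V}.$$
By (1), the regret is $O(Te^{\lambda V})$. Since $\ln T=o(V)$, the first claim follows.

In the second case, use the cyclic sequence of Lemma 4 for any $\theta'\in(0,\theta_{\rm c})$. By (1) and (3), the regret is at most $T^{O(1)}e^{(\theta-\theta')T+c_0V}$. Since $V=o(T)$ and $\theta'$ can be arbitrarily close to $\theta_{\rm c}$, the second claim follows. □

These channel schedules ignore all feedback. In the two exponential regimes, learning the rates therefore does not improve the worst-case exponent.

## V. SCHEDULING WITH GRADUAL DRIFT OR AN UNKNOWN BUDGET

### A. Gradual Drift

A variation budget is often used to model slowly changing channels, although it also permits jumps. For linear age, excluding jumps leaves the minimax order unchanged. For exponential penalties, it can reduce the regret from $e^{\Theta(V)}$ to a sublinear quantity.

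**Theorem 5.** *In addition to Assumptions 1 and 2, suppose that $\|\mu(t+1)-\mu(t)\|_\infty\le(\ln T)^{-7}$ for all $t$. For every $\theta<\theta_{\rm c}$, the minimax regret over this class is $\tilde\Theta(V^{1/3}T^{2/3})$, and this order is attained without knowing $V$.*

*Proof.* Theorem 1 gives the lower bound, because $V/T\le(\ln T)^{-7}$ for large $T$.

For the upper bound, fix $\theta<\theta'<\theta''<\theta_{\rm c}$. Run Algorithm 1, hopping according to the cyclic sequence that Lemma 4 provides for $\theta''$. Since $\operatorname{Var}(J)\le|J|(\ln T)^{-7}$, Lemma 4 and (3) give (6) with exponent $\theta'$.

Use patience $L=\lceil\ln T/(\theta_{\rm o}-\theta)\rceil$. By Lemma 2, $\mathbb EN_{\rm mis}$ is negligible. All terms of (7) after the first are then $O(1)$. □

The threshold $\theta_{\rm c}$ cannot be increased, since Theorem 3(b) uses constant rates.

### B. Unknown Variation Budget

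We return to the full class of Assumption 2. The patience in Theorem 2 depends on $V$. A scheduler can try to set it from the outages it has observed. The difficulty is that the outages which dominate the expected cost may be too rare to be observed at all.

For $0<q<p$, define
$$\chi=\frac{q^2}{p}+\frac{(1-q)^2}{1-p},\qquad \bar\alpha=\frac12\Big(1-\frac{\ln\chi}{\theta_{\rm o}-\theta_{\rm w}}\Big).$$
The number $\chi\ge1$ is a strict convex combination of $q/p$ and $(1-q)/(1-p)$. Hence $\ln\chi<\theta_{\rm o}-\theta_{\rm w}$ and $0<\bar\alpha\le1/2$.

**Theorem 6.** *Under Assumptions 1 and 2 with $\theta<\theta_{\rm r}$, the following hold.*

*(a) Run Algorithm 1 with random hopping, a sufficiently large constant $B$, and quotas $Q_j=D^{M+7}Te^{-\theta_{\rm o}j}$. This policy does not use $V$, and its regret is*
$$\tilde O\big(V^{1/3}T^{2/3}+V^\gamma T^{1-\gamma}+T^{\theta/\theta_{\rm o}}\big).$$
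*It is optimal up to logarithmic factors whenever $\alpha\ge\theta_{\rm w}/\theta_{\rm o}$.*

*(b) Suppose that $q>0$, $\theta>\theta_{\rm w}$ and $(q,p,\dots,p)\in\mathcal U$. Let $0<\beta<\alpha<\bar\alpha$. If a policy's worst-case regret over constant rate vectors is at most $T^{1-\gamma(1-\beta)+o(1)}$, then its worst-case regret with budget $V=\Theta(T^\alpha)$ is at least*
$$V^\gamma T^{1-\gamma}\cdot T^{(1-\gamma)(\alpha-\beta)-o(1)}.$$

*Consequently, if $\gamma\le1/3$ and $(q,p,\dots,p)\in\mathcal U$, a policy that does not know $V$ can attain the minimax exponent for all $\alpha\in(0,1)$ if and only if $q=0$.*

*Proof.* (a) For the analysis only, set
$$L=\Big\lceil\min\Big\{\frac{\ln(T/V)}{\lambda_0},\frac{\ln T}{\theta_{\rm o}}\Big\}\Big\rceil .$$
For $j<L$, we have $Te^{-\theta_{\rm o}j}\ge1$ and $Te^{-\theta_{\rm o}j}\ge Ve^{-\theta_{\rm w}j}$.

Condition on a realization of $\mathcal G$ with $N_{\rm mis}\le2D^6V$. The bounds in (5), summed over all intervals of length $j<L$, total
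$$m_j=O(D^{M+6})\,Te^{-\theta_{\rm o}j}.$$
Split these intervals into $j$ classes by their starting slots modulo $j$. The intervals in a class are disjoint, and (5) holds conditionally on the past of each. If the bounds in a class sum to $m$, its number of strikes $X$ therefore satisfies $\mathbb Ee^X\le e^{(e-1)m}$. Thus $X\le2m+D^2$ except with probability $e^{-D^2}$.

Outside a negligible event, $C_j\le2m_j+jD^2\le Q_j$ for every $j<L$ and large $T$. So no strike shorter than $L$ raises an alarm, and Lemma 3 applies. The last two terms of (7) are
$$\lesssim Te^{-(\theta_{\rm o}-\theta)L}\le V^\gamma T^{1-\gamma}+T^{\theta/\theta_{\rm o}},$$
and its second term is $\tilde O(V^\gamma T^{1-\gamma})$. If $\alpha\ge\theta_{\rm w}/\theta_{\rm o}$, then $1-\alpha\le\lambda_0/\theta_{\rm o}$, which gives $T^{\theta/\theta_{\rm o}}=O(V^\gamma T^{1-\gamma})$.

(b) Fix $\beta'\in(\beta,\alpha)$. Use the cells from the proof of Theorem 1, with $\mu^-=(q,p,\dots,p)$ and $L=\lceil(1-\beta')\ln T/\lambda_0\rceil$. Let $\mathbb P_0$ be the law under the constant vector $\mu^+$. Applying (4) with $\varepsilon=0$ and using the hypothesis gives
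$$\frac1n\sum_i\mathbb P_0(S_i^c)\le T^{-\gamma(\beta'-\beta)+o(1)}\to0 .$$

Now take $\varepsilon=b/(8n)$ as before. Let $\mathbb P_1$ be the law when every marked cell uses $\mu^-$, without the cap $b$. Given the past, let $Y$ be the likelihood ratio of one cell's observations under $\mu^-$ relative to $\mu^+$.

Each use of channel 1 multiplies the conditional second moment of the likelihood ratio by
$$\frac{q^2}{p^+}+\frac{(1-q)^2}{1-p^+}=\chi+O(1/L),$$
which is at least one. Other channels leave it unchanged. Hence $\mathbb E_0Y^2=O(\chi^L)$.

Under $\mathbb P_1$, the cell has likelihood ratio $1+\varepsilon(Y-1)$. Its Kullback–Leibler divergence is at most its chi-squared divergence, which is at most $\varepsilon^2\mathbb E_0Y^2$. By the chain rule, the divergence between the two laws of the seed and observations is at most
$$O(n\varepsilon^2\chi^L)\le T^{2\alpha-2\bar\alpha+o(1)}\to0 .$$
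On $E_i$, the capped and uncapped environments agree before cell $i$. By Pinsker's inequality, the capped environment therefore satisfies
$$\mathbb P(E_i\cap S_i)\ge\mathbb P_0(S_i)-\tfrac18-o(1)$$
uniformly in $i$. The first term of (4) is then
$$\Omega\big(Ve^{(\theta-\theta_{\rm w})L}\big)=\Omega\big(T^{\alpha+(1-\gamma)(1-\beta')}\big).$$
Letting $\beta'$ decrease to $\beta$ proves (b).

Finally, if $q=0$, part (a) covers every $\alpha$. If $q>0$ and $\gamma\le1/3$, then $\theta>\theta_{\rm w}$ and the minimax exponent at budget $T^\beta$ is $1-\gamma(1-\beta)$. By (b), a policy that attains it at some $\beta<\bar\alpha$ is polynomially suboptimal at every $\alpha\in(\beta,\bar\alpha)$. □

## VI. NUMERICAL EXAMPLE

We evaluate the formulas for six channels. At any time, one channel may be blocked completely, while the other five have rates at least $1/2$. Then $q=0$ and $p=1/2$. By symmetry, uniform frequencies attain both hopping thresholds, so
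$$\theta_{\rm r}=\ln\tfrac{12}{7},\qquad\theta_{\rm c}=\tfrac56\ln2,\qquad\theta_{\rm o}=\ln2 .$$
For a plant with spectral radius $\rho$, we have $\gamma=1-2\log_2\rho$. The minimax regret is as follows, with rounded endpoints.

| Spectral radius | Variation budget only | With the speed limit of Theorem 5 |
|---|---|---|
| $1\le\rho\le1.260$ | $\tilde\Theta(V^{1/3}T^{2/3})$ | $\tilde\Theta(V^{1/3}T^{2/3})$ |
| $1.260<\rho<1.309$ | $\tilde\Theta(V^\gamma T^{1-\gamma})$ | $\tilde\Theta(V^{1/3}T^{2/3})$ |
| $1.309<\rho<1.335$ | $e^{\Theta(V)}$ | $\tilde\Theta(V^{1/3}T^{2/3})$ |
| $1.335<\rho<1.414$ | $e^{\Theta(T)}$ | $e^{\Theta(T)}$ |

The oracle has bounded average error in every row. For $\rho=1.3$, we have $\gamma\approx0.243$, and Guarded Tracking attains the optimal order without knowing $V$. By Proposition 1, REXP3 has super-polynomial worst-case regret under the variation budget for every $\rho>1$ in the table.

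## VII. CONCLUSION

For exponential age penalties, the regret of scheduling over drifting channels depends on the tail of the outage length as well as on the difficulty of learning. For decoupled sources with a common penalty, we determined the minimax exponent below the oracle's stability limit, except at $\theta_{\rm r}$ and $\theta_{\rm c}$. Abrupt changes and knowledge of the budget do not affect the exponent for linear age, but both can affect it here. Open questions include the behavior at the two thresholds, a closed form for $\kappa$, the exact range of adaptation when $q>0$, and systems with coupled channels or unequal penalties.
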